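\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eval}{\textsc{Eval}}
\newcommand{\Lag}{LB_{Lag}}
\newcommand{\Adv}{LB_{Adv}}
\newcommand{\Sel}{LB_{Sel}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{The worst-case gap of the Lagrangian lower bound for robust recoverable problems: linear for assignments, square root for matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns robust recoverable 0-1 problems in which all feasible solutions have the same cardinality and at most $k$ elements can be exchanged in the second stage. The costs are nonnegative and the uncertainty set is compact and convex. Hradovich, Kasperski and Zieli\'nski proposed three lower bounds for these problems, of which the Lagrangian bound was the best in their tests. We determine how far this bound can be from the optimum. The worst-case ratio is exactly $k+1$, and there are assignment instances on which all three bounds lose this factor at once. For matroid bases and $k\geq 24$ the worst-case ratio is exactly
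$$\frac{(2s+1)(k+1)}{k+1+s(s+1)},\qquad s=\lfloor\sqrt{k+1}\rfloor,$$
which lies between $\sqrt{k+1}$ and $\sqrt{k+2}$. It is attained by the selection problem under continuous budgeted uncertainty. For smaller $k$ the matroid ratio is at most~5. We also show that, for matroids, the worst-case ratio for the best of the three bounds is at most~2 and tends to~2 as $k$ grows.
\end{abstract}

\section{Introduction}

A network or a schedule often has to be fixed before its operating costs are known, and only a few of its parts can be replaced afterwards. Recoverable robustness~\cite{LLMS09} models this situation. One pays for a first stage solution, an adversary chooses the second stage costs, and one may then exchange up to $k$ elements. The resulting min-max-min problems are rarely solved exactly. A solution is usually judged by comparing its cost with a lower bound, so the quality of the bound limits what can be certified.

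Hradovich, Kasperski and Zieli\'nski~\cite{HKZ18} developed such a framework for 0-1 problems under polyhedral uncertainty. They introduced an adversarial bound, a cardinality selection bound, and a Lagrangian bound in which the limit on the number of exchanges is moved to the objective. In their experiments with the assignment problem the Lagrangian bound was the strongest. The approximation ratios proved in~\cite{HKZ18} rely on the adversarial bound alone, and the other two bounds were compared with it empirically.

The goal of this paper is to find the worst-case quality of these bounds, in particular of the Lagrangian one. We show in Section~\ref{secgen} that the optimum never exceeds $k+1$ times the Lagrangian bound. The assignment problem attains this factor, even if the best of the three bounds is used. Our main result, in Section~\ref{secmat}, concerns matroids. Here the relaxation has no gap when the costs are known, and it has no gap when the first stage solution is fixed. Nevertheless, for the robust recoverable problem the gap grows as $\sqrt{k}$, and we compute its exact worst-case value for every $k\geq 24$. We then examine two possible remedies for matroids, namely combining the bounds and branching on the first stage variables.

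\section{Problem formulation}

Let $\X\subseteq\{0,1\}^n$ be a nonempty set of feasible solutions, each having exactly $m$ ones. As in~\cite{HKZ18}, we speak of an \emph{equal cardinality problem}. We identify a solution with the set of its elements, and write $\pmb{u}(S)=\sum_{e\in S}u_e$ and $[n]=\{1,\dots,n\}$. Given a recovery parameter $\alpha\in[0,1]$, put
$$k=\lfloor \alpha m\rfloor,\qquad K=k+1,\qquad \ell=m-k .$$
The \emph{neighborhood} of $\pmb{x}\in\X$ is $\X_{\pmb{x}}=\{\pmb{y}\in\X:\pmb{x}\pmb{y}\geq\ell\}$. We call $\pmb{x}\pmb{y}$ the \emph{overlap} of $\pmb{x}$ and $\pmb{y}$. Let $\pmb{C}\in\Rset^n_+$ be the first stage costs and let $\U\subseteq\Rset^n_+$ be a nonempty compact convex set of second stage costs. The \emph{robust recoverable problem} is
$$opt=\min_{\pmb{x}\in\X}\Eval(\pmb{x}),\qquad \Eval(\pmb{x})=\pmb{C}\pmb{x}+\max_{\pmb{c}\in\U}\min_{\pmb{y}\in\X_{\pmb{x}}}\pmb{c}\pmb{y}.$$
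Our upper bounds on the gaps hold for every such $\U$, and so for all polyhedral sets of~\cite{HKZ18}. Our examples use only the \emph{continuous budgeted} set
$$\U_0=\{\underline{\pmb{c}}+\pmb{\delta}:\pmb{0}\leq\pmb{\delta}\leq\pmb{d},\ \pmb{\delta}([n])\leq\Gamma\}.$$

Define $f(\pmb{y})=\max_{\pmb{c}\in\U}\pmb{c}\pmb{y}$ and $F(\pmb{x},\pmb{y})=\pmb{C}\pmb{x}+f(\pmb{y})$. The function $f$ is nondecreasing, subadditive and positively homogeneous. By the minimax theorem,
\begin{equation}\label{eval}
\Eval(\pmb{x})=\min\{F(\pmb{x},\pmb{y}):\pmb{y}\in\mathrm{conv}\,\X_{\pmb{x}}\}.
\end{equation}
The three lower bounds of~\cite[Section~5]{HKZ18} are
\begin{align*}
\Adv&=\max_{\pmb{c}\in\U}\min\{\pmb{C}\pmb{x}+\pmb{c}\pmb{y}:\pmb{x}\in\X,\ \pmb{y}\in\X_{\pmb{x}}\},\\
\Sel&=\min\{F(\pmb{x},\pmb{y}):\pmb{x}\in\X,\ \pmb{y}\in[0,1]^n,\ \pmb{y}([n])=m,\ \pmb{x}\pmb{y}\geq\ell\},\\
\Lag&=\sup_{\mu\geq0}\ \min_{\pmb{x}\in\X}\ \max_{\pmb{c}\in\U}\ \min_{\pmb{y}\in\X}\ \big(\pmb{C}\pmb{x}+\pmb{c}\pmb{y}+\mu(\ell-\pmb{x}\pmb{y})\big).
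\end{align*}
In~\cite{HKZ18} the last two are computed from mixed integer programs, and $\Lag$ is used when $\X$ is the vertex set of an integral polytope given by equations and bounds. The definitions above do not need this assumption.

We will work with the primal form of $\Lag$, which is an instance of the usual convexification principle~\cite{G74}.

\begin{lem}\label{lempair}
The value $\Lag$ is the minimum of $\lambda F(A,\pmb{a})+(1-\lambda)F(B,\pmb{b})$ over $A,B\in\X$, $\pmb{a},\pmb{b}\in\mathrm{conv}\,\X$ and $\lambda\in[0,1]$ such that
\begin{equation}\label{avg}
\lambda\,\pmb{a}(A)+(1-\lambda)\,\pmb{b}(B)\geq\ell .
\end{equation}
\end{lem}
\begin{proof}
Let $T=\{(\pmb{x}\pmb{y},F(\pmb{x},\pmb{y})):\pmb{x}\in\X,\ \pmb{y}\in\mathrm{conv}\,\X\}$, a compact subset of the plane. Two applications of the minimax theorem give
$$\Lag=\sup_{\mu\geq 0}\min_{(z,v)\in\mathrm{conv}\,T}(v+\mu(\ell-z))=\min\{v:(z,v)\in\mathrm{conv}\,T,\ z\geq\ell\}.$$
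The last problem is feasible, since $\pmb{x}\pmb{x}=m\geq\ell$. A minimizer lies on the boundary of $\mathrm{conv}\,T$, so it is a convex combination of at most two points of $T$.
\end{proof}

\section{The quality of the bounds}

We first recall related results. The Lagrangian relaxation of the overlap constraint is exact for the incremental spanning tree problem~\cite{SAO09}, in which $\pmb{x}$ and $\pmb{c}$ are fixed. Evaluating a fixed tree under $\U_0$ is polynomially solvable~\cite{NO13}. When $\U$ is a single point, the algorithms of~\cite{HKZ17} for spanning trees and of~\cite{LPT19} for matroids solve the whole problem through this relaxation, with no gap. The assignment problem, on the other hand, is hard already for a single scenario~\cite{FHLW20}.

Under $\U_0$, the robust recoverable selection problem is polynomially solvable~\cite{CGKZ18}, and representatives selection has recently been studied in~\cite{JKZ26}. For the related two-stage model, integrality gaps were examined in~\cite{GKZ19} and hardness under $\U_0$ was shown in~\cite{GHW26}. The bound $\Adv$ is the basis of the branch and bound algorithm of~\cite{KK19}. We are not aware of an earlier worst-case analysis of $\Lag$.

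Our results are summarized in Table~\ref{tab}, where
\begin{equation}\label{gdef}
g(k)=\frac{(2s+1)K}{K+s(s+1)},\qquad s=\lfloor\sqrt{K}\rfloor .
\end{equation}

\begin{table}[ht]
\centering\small
\caption{The supremum of $opt/LB$ over all instances with a given $k\geq1$.}\label{tab}
\begin{tabular}{l|l|l}
 & $LB=\Lag$ & $LB=\max\{\Adv,\Sel,\Lag\}$\\ \hline
all equal cardinality problems & $k+1$ & $k+1$\\
assignment & $k+1$ & $k+1$\\
matroid bases, spanning trees & $g(k)$ if $k\geq24$ & between $2-O(1/\sqrt{k})$ and $2$\\
 & between $g(k)$ and $5$ if $k\leq 23$ &
\end{tabular}
\end{table}

The following description of $g(k)$ will be useful. Let $\psi$ be the function on $[1,\infty)$ that equals $1/z$ at the integers and is affine between consecutive integers. It is decreasing and $\psi(z)\geq1/z$. On $[s,s+1]$ we have $\psi(z)=(2s+1-z)/(s(s+1))$. Hence $g(k)$ is the unique solution of $K\psi(z)=z$, and it belongs to $[s,s+1)$. On this interval $1\leq z\psi(z)\leq 1+1/(4s(s+1))$, and $K\leq s(s+2)$. Consequently
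$$\sqrt{k+1}\leq g(k)<\sqrt{k+2},$$
and $g(k)\geq5$ exactly when $k\geq24$.

\section{Equal cardinality problems}\label{secgen}

\subsection{An upper bound on the gap}

\begin{thm}\label{thmgen}
For every equal cardinality problem, $opt\leq(k+1)\Lag$.
\end{thm}
\begin{proof}
Take a minimizer in Lemma~\ref{lempair}. Write $\pmb{a}$ as a convex combination of feasible solutions, and let $p_A$ be the total weight of those that belong to $\X_A$. Define $p_B$ from $\pmb{b}$ and $\X_B$ in the same way, and put $p=\lambda p_A+(1-\lambda)p_B$. An overlap is at most $\ell-1$ outside the neighborhood and at most $m=\ell-1+K$ inside it. So~(\ref{avg}) gives $\ell\leq\ell-1+pK$, that is, $p\geq1/K$.

If $p_A>0$, then $\mathrm{conv}\,\X_A$ contains a vector dominated by $\pmb{a}/p_A$. By~(\ref{eval}), $p_A\Eval(A)\leq F(A,\pmb{a})$, and this is trivially true when $p_A=0$. The same holds for $B$. Hence $p\cdot\min\{\Eval(A),\Eval(B)\}\leq\Lag$.
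\end{proof}

\subsection{The minimum assignment}

\begin{thm}\label{thmass}
Let $k,L\geq1$ and $m\geq Lk+1$ be integers. There is an instance of the $m\times m$ assignment problem under $\U_0$, with $k$ exchanges and all cost data in $\{0,1\}$, such that
$$opt\geq1,\qquad \Lag\leq\frac1{k+1},\qquad\Sel\leq\frac1{k+1},\qquad\Adv\leq\frac1L .$$
\end{thm}
\begin{proof}
We view assignments as permutations of $m$ points. Fix a point $o$ and $L$ directed cycles of length $K$ through $o$ that are otherwise disjoint. Call an entry \emph{cheap} if it is diagonal or is an arc of one of the cycles. Let $\pi_0$ be the identity. For $i\in[L]$, let $\pi_i$ follow the $i$th cycle and fix all other points. The permutations $\pi_0,\dots,\pi_L$ are the only ones that consist of cheap entries.

Cheap entries have nominal second stage cost~0. Their first stage cost is also~0, except that $C_{oo}=1$. All other entries cost~1 in both stages. The $L$ cycle arcs leaving $o$ have deviation~1, all other deviations are~0, and $\Gamma=1$.

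Every first stage solution other than $\pi_1,\dots,\pi_L$ costs at least~1. For $i\in[L]$, the overlap of $\pi_i$ with any other $\pi_j$ is at most $m-K=\ell-1$. So each neighbor of $\pi_i$, apart from $\pi_i$ itself, contains an entry of cost~1. Raising the arc of $\pi_i$ that leaves $o$ shows that $\Eval(\pi_i)\geq1$. Thus $opt\geq1$.

The vector $\pmb{y}=\frac1K\pi_1+(1-\frac1K)\pi_0$ has overlap $\ell$ with $\pi_1$, and $F(\pi_1,\pmb{y})=1/K$. This bounds $\Sel$ and, by Lemma~\ref{lempair}, $\Lag$. Finally, in every scenario one of the $L$ uncertain arcs costs at most $1/L$. The corresponding pair $(\pi_i,\pi_i)$ gives $\Adv\leq1/L$.
\end{proof}

Taking $L=1$ shows that Theorem~\ref{thmgen} is tight for all $m>k\geq1$. In particular, for each fixed $\alpha\in(0,1)$ the gap of $\Lag$ can be linear in $m$. Taking $L=k+1$ shows that all three bounds can lose the factor $k+1$ together when $m\geq k^2+k+1$.

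\section{Matroidal problems}\label{secmat}

In this section $\X$ is the set of bases of a matroid $M$ of rank $m$. This covers the selection problem, in which any $m$ elements form a solution, and the spanning tree problem. We allow parallel edges.

\subsection{A family of examples}\label{secex}

Fix integers $1\leq r\leq j\leq m$ and numbers $\Gamma,H>0$. The ground set consists of a set $Z$ of $m-j$ elements and of $j$ triples $\{e_i,e_i',e_i''\}$, $i\in[j]$. Let $M$ be any matroid in which $Z$ together with one element from each triple is always a base. It can be the selection matroid. It can also be the graphic matroid of a path in which $j$ edges have been tripled. We put $\ell=|Z|+r$, so $k=j-r$, and use $\U_0$ with budget $\Gamma$ and the following costs:
$$\begin{array}{c|cccc}
 & Z & e_i & e_i' & e_i''\\ \hline
C & 0&1&0&H\\
\underline{c}&0&0&H&0\\
d&0&\Gamma&0&0
\end{array}$$
For $S\subseteq[j]$ define the bases
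$$\pmb{x}_S=Z\cup\{e_i:i\in S\}\cup\{e_i':i\notin S\},\qquad
\pmb{y}_S=Z\cup\{e_i:i\in S\}\cup\{e_i'':i\notin S\}.$$

\begin{lem}\label{lemex}
In this instance $opt\geq\min\{H,\min_{q\in[j]}(q+r\Gamma/q)\}$. Moreover, let $S_0\subseteq S_1\subseteq[j]$ with $|S_1|\geq r$. Then
\begin{equation}\label{exub}
\max\{\Lag,\Adv\}\leq|S_0|+r+\frac{r\Gamma}{|S_1|}.
\end{equation}
This remains true if, in both bounds, the first stage solution is restricted to any subset of $\X$ that contains all $\pmb{x}_S$ with $S_0\subseteq S\subseteq S_1$.
\end{lem}
\begin{proof}
A first stage solution $\pmb{x}$ that contains some $e_i''$ costs at least $H$. Otherwise, suppose it contains $q$ of the elements $e_i$. If $q>0$, let the adversary divide $\Gamma$ equally among them. Each neighbor of $\pmb{x}$ shares with it at least $r$ elements outside $Z$. Either one of them is some $e_i'$, which costs $H$, or all are of the form $e_i$ and their total cost is at least $r\Gamma/q$. This proves the first claim.

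The pair $(\pmb{x}_{S_1},\pmb{y}_{S_1})$ has overlap $|Z|+|S_1|$ and $F$-value $|S_1|+\Gamma$. The pair $(\pmb{x}_{S_0},\pmb{y}_{\emptyset})$ has overlap $|Z|$ and $F$-value $|S_0|$. With weight $\lambda=r/|S_1|$ on the first pair the average overlap is $\ell$. So for each $\mu$ the Lagrangian value of one of the two pairs is at most their average $F$-value, which bounds $\Lag$ as claimed.

For any scenario, let $R\subseteq S_1$ index the $r$ cheapest elements $e_i$ with $i\in S_1$. They cost at most $r\Gamma/|S_1|$ in total. The feasible pair $(\pmb{x}_{S_0\cup R},\pmb{y}_R)$ now bounds $\Adv$.
\end{proof}

\begin{thm}\label{thmlow}
For all $m>k\geq0$ there are instances of the selection problem and of the spanning tree problem under $\U_0$ with $opt\geq g(k)\max\{\Lag,\Adv\}$ and $opt>0$.
\end{thm}
\begin{proof}
Take $j=K$, $r=1$, $s=\lfloor\sqrt K\rfloor$, $\Gamma=s(s+1)$ and $H=2s+1$. Every positive integer $q$ satisfies $(q-s)(q-s-1)\geq0$, that is, $q+\Gamma/q\geq2s+1$. So $opt\geq2s+1$. With $S_0=\emptyset$ and $S_1=[K]$, inequality~(\ref{exub}) bounds $\Lag$ and $\Adv$ by $(K+s(s+1))/K$.
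\end{proof}

The square root arises as follows. Buying $q$ uncertain elements costs $q$ and dilutes the budget to $\Gamma/q$, so the best choice is $q\approx\sqrt\Gamma$. The relaxation instead buys all $K$ of them with weight $1/K$. We now show that, for $k\geq24$, no matroid and no uncertainty set does worse.

\subsection{The matching upper bound}

We use three classical facts about matroid polytopes (see~\cite{S03}).
\begin{itemize}
\item[(M1)] For $\pmb{u}\geq\pmb{0}$, all maximal vectors $\pmb{z}\leq\pmb{u}$ of the independence polytope have the same sum of coordinates.
\item[(M2)] The intersection of the independence polytopes of two matroids is integral.
\item[(M3)] Adjacent vertices of the base polytope differ by one exchange.
\end{itemize}

\begin{lem}\label{lemcomp}
Let $X$ be a base and let $\pmb{u}$ dominate some point of the base polytope. If $\sum_{e\in X}\min\{1,u_e\}\geq\ell$, then $\Eval(X)\leq\pmb{C}(X)+f(\pmb{u})$.
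\end{lem}
\begin{proof}
Let $z_e=\min\{1,u_e\}$ for $e\in X$ and $z_e=0$ otherwise. The vector $\pmb{z}$ lies in the independence polytope. By~(M1) there is $\pmb{y}$ in the base polytope with $\pmb{z}\leq\pmb{y}\leq\pmb{u}$. Then $\pmb{y}([n]\setminus X)\leq k$, so $\pmb{y}$ also lies in the independence polytope of the matroid $\{Y:|Y\setminus X|\leq k\}$. By~(M2), $\pmb{y}$ is a convex combination of common independent sets. All of them are bases of $M$, because $\pmb{y}([n])=m$. Hence $\pmb{y}\in\mathrm{conv}\,\X_X$, and~(\ref{eval}) applies.
\end{proof}

The next lemma is the adjacency argument used by Ravi and Goemans~\cite{RG96} for constrained spanning trees.

\begin{lem}\label{lemadj}
Let $\bar{\pmb{x}}$ be a point of the base polytope of a matroid, let $h$ be an affine function, and let $\pmb{w}$ be a vector with entries in $[0,1]$. There is a random base $Y$, taking at most two values, such that $\E h(Y)\leq h(\bar{\pmb{x}})$, $\E\,\pmb{w}(Y)=\pmb{w}\bar{\pmb{x}}$, and the values of $\pmb{w}(Y)$ differ by at most~1.
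\end{lem}
\begin{proof}
Minimize $h$ over the points $\pmb{x}$ of the base polytope with $\pmb{w}\pmb{x}=\pmb{w}\bar{\pmb{x}}$. An optimal vertex of this set is a vertex of the base polytope or lies on one of its edges. Now apply~(M3).
\end{proof}

To obtain the exact constant we need a sharp estimate for the reciprocal of such a random weight.

\begin{lem}\label{lemrec}
Let a random variable $W$ take values in $\{w,w'\}$, where $w\leq w'\leq w+1$, and let $\bar w=\E W\geq4$. Put $\eta=\lceil w\rceil-w$. Then $\E(1/W)\leq\psi(\bar w)+\eta/\bar w^3$.
\end{lem}
\begin{proof}
The function $\Lambda(z)=(w+w'-z)/(ww')$ equals $1/z$ at $w$ and $w'$, so $\E(1/W)=\Lambda(\bar w)$. Let $\Delta=\Lambda-\psi$. We have $\Delta(w)\leq0$ and $\Delta(w')\leq0$. If no integer lies strictly between $w$ and $w'$, then $\Delta$ is affine on $[w,w']$ and we are done.

Otherwise this integer is $i=\lceil w\rceil\geq3$, and $w'=i+\eta'$ with $0<\eta'\leq1-\eta$. Then
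$$0\leq\Delta(i)=\frac{\eta\eta'}{i(i-\eta)(i+\eta')}\leq\frac{\eta(1-\eta)}{i(i-\eta)(i+1-\eta)}\leq\frac{\eta}{i^3}.$$
The last inequality holds because
$$(i-\eta)(i+1-\eta)-(1-\eta)i^2=i+\eta(i^2-2i-1)+\eta^2\geq0 .$$
The function $\Delta$ is affine on $[w,i]$ and on $[i,w']$. If $\bar w\leq i$, then $\Delta(\bar w)\leq\Delta(i)\leq\eta/\bar w^3$. If $\bar w=i+p$ with $0<p\leq\eta'$, then
$$\Delta(\bar w)\leq(1-p/\eta')\Delta(i)\leq(1-p)\frac{\eta}{i^3}\leq\frac{\eta}{\bar w^3},$$
since $(\bar w/i)^3\leq(1+p/3)^3\leq e^p\leq1/(1-p)$.
\end{proof}

\begin{thm}\label{thmmain}
For every matroid, $opt\leq\max\{5,g(k)\}\cdot\Lag$. In particular, for $k\geq24$ the worst-case value of $opt/\Lag$ over matroidal problems is exactly $g(k)$.
\end{thm}
\begin{proof}
The second claim follows from the first and Theorem~\ref{thmlow}. Put $\rho=\max\{5,g(k)\}$, so that
\begin{equation}\label{rho}
K\psi(\rho)\leq\rho,\qquad K\leq\rho^2 .
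\end{equation}
Take a minimizer in Lemma~\ref{lempair}, labelled so that $\pmb{a}(A)\geq\pmb{b}(B)$. Then $\pmb{a}(A)\geq\ell$. With $\gamma=\rho\lambda$ and $t=\rho(1-\lambda)$, we have to find a base $X$ such that
\begin{equation}\label{goal}
\Eval(X)\leq\gamma F(A,\pmb{a})+tF(B,\pmb{b}).
\end{equation}

\emph{Step 1: the cases in which $A$ or $B$ suffices.} If $\gamma\geq1$, then Lemma~\ref{lemcomp} with $\pmb{u}=\pmb{a}$ gives~(\ref{goal}) for $X=A$. Assume therefore that $\gamma<1$, so $t=\rho-\gamma>1$. Define
$$I=\{e\in B:tb_e\geq1\},\qquad J=B\setminus I,\qquad r=\ell-|I| .$$
If $t\pmb{b}(J)\geq r$, then Lemma~\ref{lemcomp} with $\pmb{u}=t\pmb{b}$ gives~(\ref{goal}) for $X=B$. We may thus assume that $r\geq1$ and $t\pmb{b}(J)=\varphi r$ for some $\varphi\in[0,1)$.

\emph{Step 2: a random base containing $I$.} Choose $A'\subseteq A\setminus I$ such that $I\cup A'$ is a base. Then $|A'|=|J|=k+r$. Since $|A\setminus A'|=|I|$, we have $\pmb{a}(A')\geq\pmb{a}(A)-|I|$. Also $\pmb{b}(J)\geq\pmb{b}(B)-|I|$. Multiplying~(\ref{avg}) by $\rho$ therefore gives $\gamma\pmb{a}(A')+\varphi r\geq\rho r$. Consequently the numbers
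$$\bar w=r(\rho-\varphi),\qquad\theta=\bar w/\pmb{a}(A')$$
satisfy $0<\theta\leq\gamma<1$.

Contract $I$ and restrict the resulting matroid to $A'\cup J$. Replace each element of $A'\cap J$ by two parallel copies, one assigned to $A'$ and the other to $J$. We obtain a matroid in which $A'$ and $J$ are disjoint bases. Each of its bases $Y$ determines a base $I\cup Y$ of $M$. For such a $Y$ let
$$W=\pmb{a}(Y\cap A'),\qquad V=t\pmb{b}(J\setminus Y),\qquad h(Y)=\pmb{C}(Y)+\frac{f(\pmb{a})V}{r(\rho-2)} .$$
The function $h$ is affine in the characteristic vector of $Y$. Apply Lemma~\ref{lemadj} to the point that equals $\theta$ on $A'$ and $1-\theta$ on $J$, with weights $\pmb{a}$ on $A'$ and $0$ on $J$. It gives a random base $Y$ with $\E W=\bar w$ and
\begin{equation}\label{Yprop}
W\geq\bar w-1\geq r(\rho-2),\qquad
\E h(Y)\leq\theta\pmb{C}(A')+(1-\theta)\pmb{C}(J)+\frac{\theta\varphi f(\pmb{a})}{\rho-2}.
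\end{equation}

\emph{Step 3: the cost of this base.} For each outcome put
$$\tau=\frac{r(1-\varphi)+V}{W},\qquad\pmb{u}=\tau\pmb{a}+t\pmb{b}.$$
Since $V\leq\varphi r$ and $W\geq r$, we have $\tau\leq1$. The value $\min\{1,u_e\}$ equals $1$ on $I$. It is at least $\tau a_e$ on $Y\cap A'$ and at least $tb_e$ on $Y\cap J$. Its sum over $I\cup Y$ is thus at least
$$|I|+\tau W+(\varphi r-V)=|I|+r=\ell .$$
Moreover $\pmb{u}\geq\pmb{b}$. By Lemma~\ref{lemcomp} and the first part of~(\ref{Yprop}),
$$\Eval(I\cup Y)\leq\pmb{C}(I)+\pmb{C}(Y)+\tau f(\pmb{a})+tf(\pmb{b})
\leq\pmb{C}(I)+h(Y)+\frac{r(1-\varphi)}{W}f(\pmb{a})+tf(\pmb{b}).$$
Taking expectations, we get
$$\E\,\Eval(I\cup Y)\leq\theta\pmb{C}(A)+\pmb{C}(B)+tf(\pmb{b})+\Big(\frac{\theta\varphi}{\rho-2}+r(1-\varphi)\E(1/W)\Big)f(\pmb{a}).$$
As $\theta\leq\gamma$ and $t\geq1$, some outcome satisfies~(\ref{goal}) provided that the coefficient of $f(\pmb{a})$ is at most $\theta$. After substituting $\theta=r(\rho-\varphi)/\pmb{a}(A')$, this condition reads
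\begin{equation}\label{need}
(1-\varphi)\,\pmb{a}(A')\,\E(1/W)\leq(\rho-\varphi)\Big(1-\frac{\varphi}{\rho-2}\Big).
\end{equation}

\emph{Step 4: proof of~(\ref{need}).} We claim that
\begin{equation}\label{claim}
\pmb{a}(A')\,\E(1/W)\leq\frac{\rho^3}{(\rho-\varphi)^2}.
\end{equation}
This implies~(\ref{need}), because $\rho\geq5$ gives
$$\Big(1-\frac\varphi\rho\Big)^3\Big(1-\frac{\varphi}{\rho-2}\Big)\geq1-\varphi\Big(\frac3\rho+\frac1{\rho-2}\Big)\geq1-\varphi .$$

Suppose first that $r\geq2$. By~(\ref{rho}) and~(\ref{Yprop}),
$$\pmb{a}(A')\,\E(1/W)\leq\frac{k+r}{r(\rho-2)}\leq\frac{K+1}{2(\rho-2)}\leq\frac{\rho^2+1}{2(\rho-2)}\leq\rho,$$
which proves~(\ref{claim}).

Now let $r=1$, so $|A'|=K$ and $4<\bar w=\rho-\varphi\leq\rho$. Write the smaller value of $W$ as $w=\pmb{a}(S)$ with $S\subseteq A'$, and put $\eta=\lceil w\rceil-w$. Then $\eta\leq|S|-\pmb{a}(S)\leq K-\pmb{a}(A')$, so $\pmb{a}(A')\leq K-\eta$. The function $z^2\psi(z)+\eta/z$ is increasing on $[4,\infty)$. Indeed, on each interval $(i,i+1)$ with integer $i\geq4$ its derivative is at least $2-\frac{i+1}{i}-\frac1{16}>0$. Lemma~\ref{lemrec} now yields
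$$\bar w^2\,\pmb{a}(A')\,\E(1/W)\leq(K-\eta)\Big(\rho^2\psi(\rho)+\frac\eta\rho\Big)
\leq K\rho^2\psi(\rho)-\eta\rho^2\psi(\rho)+\frac{\eta K}{\rho}\leq\rho^3 .$$
The last step uses~(\ref{rho}) and $\psi(\rho)\geq1/\rho$. This is~(\ref{claim}), and the proof is complete.
\end{proof}

\subsection{Combining the bounds}

For matroids, the bounds $\Sel$ and $\Adv$ complement each other. The first accounts for the cost of the overlap, and the second for the cost of completing the overlap to a base.

\begin{thm}\label{thmcomb}
For every matroid, $opt\leq\Sel+\Adv$. On the other hand, for all $m>k\geq1$ there is an instance of the spanning tree problem under $\U_0$ with $opt>0$ and
$$opt\geq\Big(2-\frac{3}{\lfloor\sqrt k\rfloor+2}\Big)\max\{\Adv,\Sel,\Lag\}.$$
\end{thm}
\begin{proof}
Let $(\pmb{x},\pmb{z})$ attain $\Sel$, and let $\pmb{y}$ minimize $f$ over the base polytope. By the minimax theorem, $f(\pmb{y})=\max_{\pmb{c}\in\U}\min_{\pmb{y}'\in\X}\pmb{c}\pmb{y}'\leq\Adv$. Lemma~\ref{lemcomp} with $\pmb{u}=\pmb{z}+\pmb{y}$ proves the first claim.

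For the second claim, let $s=\lfloor\sqrt k\rfloor$ and $h=2s+1$. Take the path of Section~\ref{secex} with $k$ triples, $|Z|=\ell-1$, $\Gamma=s(s+1)$ and $H=2h$. Extend it by two parallel edges $e_0',e_0''$ with no deviations. Their first and second stage costs are $(0,H)$ and $(H,h)$, respectively. Every tree pays at least $h$ for these two edges in the second stage. The argument of Lemma~\ref{lemex} then gives
$$opt\geq\min\{H,\ h+\min_{q\in[k]}(q+\Gamma/q)\}\geq2h.$$

Add $e_0'$ to the first stage solutions and $e_0''$ to the second stage solutions in the proof of~(\ref{exub}), with $r=1$, $S_0=\emptyset$ and $S_1=[k]$. This shows that $\Lag$ and $\Adv$ are at most $h+1+\Gamma/k\leq h+3$.

Finally, choose $S\subseteq[k]$ with $|S|=s$ and let $\pmb{x}=\pmb{x}_S\cup\{e_0'\}$. Let $\pmb{z}$ equal $1$ on $Z\cup\{e_1'',\dots,e_k''\}$, $1/s$ on $e_i$ for $i\in S$, and $0$ elsewhere. Its coordinates sum to $m$ and $\pmb{x}\pmb{z}=\ell$. Hence $\Sel\leq s+\Gamma/s=h$. It remains to note that $2h/(h+3)=2-3/(s+2)$.
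\end{proof}

\subsection{Branching}

One may also try to close the gap by branching on the first stage variables, as is done with $\Adv$ in~\cite{KK19}. In a leaf of the branching tree some of these variables are fixed, and the bounds are computed subject to the fixings. To certify an approximation ratio $\kappa$, each nonempty leaf must have a bound of at least $opt/\kappa$. A counting argument in the style of Jeroslow~\cite{J74} shows that this may be expensive.

\begin{thm}
Let $\kappa,r\geq1$ be integers, $m=4\kappa^2r$ and $k=m-r$. There are instances of the selection problem and of the spanning tree problem under $\U_0$ for which every branching tree that certifies the ratio $\kappa$ by means of $\max\{\Lag,\Adv\}$ has at least $2^{r}\geq2^{k/(4\kappa^2)}$ leaves.
\end{thm}
\begin{proof}
In Section~\ref{secex} take $j=\Gamma=m$ and $H=4\kappa r$. Lemma~\ref{lemex} gives $opt\geq\min\{H,2\sqrt{r\Gamma}\}=4\kappa r$.

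Consider a leaf that contains some $\pmb{x}_S$. The sets $S$ for which it contains $\pmb{x}_S$ form an interval $S_0\subseteq S\subseteq S_1$. Suppose that $|S_1\setminus S_0|>m-r$. Then $|S_0|<r$ and $|S_1|>3m/4$. By~(\ref{exub}), the bound in this leaf is less than $2r+4r/3<opt/\kappa$, a contradiction. So each leaf contains at most $2^{m-r}$ of the $2^m$ solutions $\pmb{x}_S$.
\end{proof}

\section{Conclusions}

We have determined the worst-case quality of the Lagrangian lower bound of~\cite{HKZ18}. For equal cardinality problems its gap is $k+1$, and on the assignment problem the other two bounds do not reduce this worst case. For matroids and $k\geq24$ its gap is $g(k)\approx\sqrt{k+1}$, and the selection problem with a single budget is already extremal. For matroids the better of the other two bounds is always within a factor of~2, so the ranking observed experimentally for assignments does not carry over to the matroid worst case.

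Two questions remain open. We have not determined the exact matroid gap for $1\leq k\leq23$, where it lies between $g(k)$ and $\min\{5,k+1\}$. Also, the instances on which all three bounds lose the factor $k+1$ have $\alpha=O(1/k)$. We do not know the worst-case quality of the best of the three bounds for assignments when $\alpha$ is fixed.

\end{document}
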